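# Sharp Lower Bounds on the Overlap of Convergent Survey Propagation with a Mismatched Symmetric Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antenucci, Krzakala, Urbani and Zdeborová introduced approximate survey propagation (ASP) for low-rank matrix estimation with a mismatched model. They conjectured that tuning the parameters until the Nishimori condition $M=Q>0$ holds gives the Bayes-optimal error. We show that, once the assumed prior is among the parameters, this condition guarantees neither accuracy nor convergence. Convergence itself, however, does guarantee accuracy. Let $\Delta_0$ be the noise variance, and let the system size diverge before the number of iterations. For any bounded rank-one signal of unit second moment, any odd denoiser and any assumed rank, a run that converges to a nonzero fixed point has squared overlap at least $(2/3-o(1))(1-\Delta_0)$ as $\Delta_0\uparrow1$. For a $\pm1$ signal and scalar odd nondecreasing denoisers, the squared overlap is at least $\kappa_\star(1-\Delta_0)$ for every $\Delta_0<1$, with an explicit $\kappa_\star\in[1/4,0.277]$. This covers ASP with any symmetric compactly supported prior, any number of steps of replica symmetry breaking and any real Parisi parameters. Both constants are optimal, even when $M=Q$. Finally, in the planted Sherrington–Kirkpatrick model at fixed assumed variance $\Delta<1$, the equilibrium solution with full replica symmetry breaking attains the worst value $2/3$ as $\Delta_0\uparrow1$.

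## I. INTRODUCTION

### A. General motivation

Approximate message passing (AMP) is well understood when the model that generated the data is known. In applications the model is wrong, and one would like a criterion that tells when the output can still be trusted.

Antenucci, Krzakala, Urbani and Zdeborová [1] proposed such a criterion. They extended AMP to the ASP algorithm, which includes one step of replica symmetry breaking (RSB) and has a free Parisi parameter $s$. In their experiments they tuned $s$, or a parameter of the assumed prior, until the overlap $M$ with the signal equalled the self-overlap $Q$. The error was then indistinguishable from the Bayes-optimal one, and the algorithm converged. They stated both observations as hypotheses and asked for their range of validity. They also found that the equilibrium value of $s$ is a poor choice, and asked what further steps of RSB would bring.

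In this paper we determine how much can be guaranteed when the assumed model is arbitrary, apart from being symmetric under $x\to-x$.

- Point-wise convergence forces a definite overlap with the signal. Near the spectral threshold, the squared overlap is asymptotically at least two thirds of that of principal component analysis (Theorem 1). For a binary signal and scalar monotone denoisers, it is at least a fraction $\kappa_\star\ge1/4$ of it at every noise level below the threshold (Theorem 2).
- Both fractions are approached by convergent fixed points with $M=Q$. Without convergence, $M=Q$ allows an error close to $1$ while the Bayes-optimal error is close to $0$ (Theorem 3).
- Near the threshold, for the Ising prior at fixed assumed variance and Parisi parameters in $[0,1]$, the squared overlap of a stable fixed point is asymptotically an affine function of its stability eigenvalue. The low-temperature equilibrium solution is marginally stable, so it lies on the lower bound (Theorem 4 and Corollary 5).

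The examples of Theorem 3 vary the assumed prior, as does Sec. II C of [1]. They say nothing about the narrower hypotheses in which the prior is exact and only $s$ is tuned.

### B. The estimation model and the Bayesian benchmark

We observe the symmetric matrix
$$Y_{ij}=\frac{x_i^{(0)}x_j^{(0)}}{\sqrt N}+\sqrt{\Delta_0}\,\xi_{ij},$$
where the $\xi_{ij}$, $i\le j$, are independent standard Gaussians. The $x_i^{(0)}$ are independent copies of a variable $X$ with $|X|\le B$ and $\mathbb EX^2=1$. Throughout, $0<\Delta_0<1$, and $W$ denotes a standard Gaussian independent of $X$. The statistician assumes a prior $P_X$ on $\mathbb R^r$ and a noise variance $\Delta$.

The leading eigenvector of $Y$ has squared overlap $1-\Delta_0$ with the signal [2]. When $X$ is uniform on $\pm1$ we speak of the planted Sherrington–Kirkpatrick (SK) model. Its Bayes-optimal mean-squared error (MSE), once the global sign is fixed, is $1-m_*$. Here $m_*$ is the largest solution of [3]
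$$m=\mathcal F(m/\Delta_0),\qquad \mathcal F(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,W).$$
Since $\gamma/(1+\gamma)\le\mathcal F(\gamma)<\gamma$ and $\mathcal F(\gamma)=\gamma-\gamma^2+O(\gamma^3)$, we have
$$m_*\ge1-\Delta_0,\qquad \frac{m_*}{1-\Delta_0}\to1\quad\text{as }\Delta_0\to1\text{ and as }\Delta_0\to0.\tag{1}$$

### C. Related work

The general theorems on this class of algorithms bound the overlap from above. No first-order method beats Bayes-optimal AMP [4, 5], and recent work extends this to polynomial estimators of growing degree [6]. The mismatched posterior has been analyzed in [7, 8], and mismatched AMP with structured noise in [9]. ASP has been extended to generalized linear models [10] and to several steps of RSB [11]. These works compute the performance of a given assumed model. We know of no earlier lower bound on the overlap that is uniform over the assumed model.

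Zhang and Moore [12] proposed convergence of belief propagation to a nontrivial fixed point as a test of statistical significance, on the basis of cavity arguments and experiments. Theorems 1 and 2 are a quantitative form of that idea for dense matrices.

Several tools are borrowed. Bolthausen [13] related the convergence of AMP to the de Almeida–Thouless condition [14]. Our Lemma 1 is a matrix version of his criterion, in the spirit of endogeny [15], and its proof uses projections as in [5]. The splitting argument in Theorem 2 adapts the proof of the sharp Nash inequality by Carlen and Loss [16]. Expansions around the multicritical point of the SK model are classical [14, 17]. Corollary 5 relies on theorems of Chen [18], Pei [19] and Lopatto [20].

## II. PROPERTIES OF CONVERGENT MESSAGE PASSING

### A. Reminder of ASP and its state evolution

We allow memory and side information $u_i$, where the pairs $(x_i^{(0)},u_i)$ are independent copies of a sub-Gaussian pair $(X,U)$. A *run* is an iteration in $\mathbb R^{N\times r}$ of the form
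$$\hat x_i^t=F_t(u_i;h_i^0,\dots,h_i^{t-1}),\qquad h^t=\frac{Y\hat x^t}{\sqrt N}-\Delta_0\sum_{j<t}\hat x^j\,\Big(\mathbb E\frac{\partial F_t}{\partial h^j}\Big)^{\!\top},$$
with Lipschitz functions $F_t$. The expectation is taken under the limit law described next.

We use the state evolution theorem [21], in the form of [5, Theorem 2]. Rank $r$ reduces to that form by processing the columns in turn. For fixed $t$ and $N\to\infty$, empirical averages of pseudo-Lipschitz functions of order two of $(x_i^{(0)},u_i,h_i^0,\dots,h_i^t)$ converge in probability to their expectations under
$$H_t=M_tX+\sqrt{\Delta_0}\,Z_t,\qquad \hat X_t=F_t(U;H_0,\dots,H_{t-1}).\tag{2}$$
Here $M_t=\mathbb E[X\hat X_t]$. The process $(Z_t)$ is centered Gaussian and independent of $(X,U)$, with $\mathbb E[Z_jZ_t^\top]=\mathbb E[\hat X_j\hat X_t^\top]$. We write $Q_t=\mathbb E[\hat X_t\hat X_t^\top]$. All our statements concern the limit (2).

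For $r=1$ and compactly supported $P_X$, AMP and ASP are runs with $\hat X_{t+1}=\Phi'(H_t/\Delta)$. AMP uses
$$\Phi(T)=\log\int P_X(dx)\,e^{Tx-Ax^2/2},\qquad A=\frac{Q+\Sigma}{\Delta}-\frac{\Delta_0}{\Delta^2}\Sigma,\tag{3}$$
with the current values of $Q$ and of $\Sigma$, where $\Sigma_{t+1}=\mathbb E\,\Phi''(H_t/\Delta)$. ASP applies to $\Phi$ the transformation
$$\Phi\mapsto\frac1s\log\mathbb E\,e^{s\Phi(\,\cdot\,+\sqrt V\,W)},\tag{4}$$
read as a plain average for $s=0$, and has its own update rules for $A$ and $V$. With $k$ steps of RSB, (4) is applied $k$ times. Every AMP fixed point is an ASP fixed point with $V=0$, for every $s$.

If $P_X$ is symmetric, all these denoisers $\Phi'$ are odd. They are also nondecreasing, because (4) preserves convexity. This follows from Hölder's inequality for $s>0$ and from the Prékopa–Leindler inequality for $s<0$.

### B. Point-wise convergence

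**Definition.** A run *converges to a fixed point of* a measurable map $\eta:\mathbb R^r\to\mathbb R^r$ if $\hat X_t$ has a nonzero limit $\hat X$ in $L^2$ and $\hat X=\eta(H)$, where $H=\lim H_t$.

The first condition says that $\lim_NN^{-1}\|\hat x^t-\hat x^j\|^2\to0$ as $j,t\to\infty$. It implies that $M_t$, $Q_t$ and $Z_t$ have limits $M$, $Q$ and $Z$, so that $H$ exists. ASP satisfies the definition whenever its estimates converge to a nonzero limit and its parameters converge. The definition also allows damping, annealing, parameter learning and informative initial conditions.

We measure accuracy by the squared overlap
$$\rho=M^\top Q^{+}M,$$
where $Q^+$ is the pseudo-inverse. For $r=1$,
$$\rho=\frac{M^2}{Q},\qquad \mathrm{MSE}=1-\rho+\frac{(M-Q)^2}{Q}.\tag{5}$$
Thus $M=Q$ says that rescaling the estimator cannot improve it, and in that case $\mathrm{MSE}=1-\rho$.

The vectors $\hat X$, $M$ and $Z$ lie in the range of $Q$. We restrict to this range and set $W=Q^{-1/2}Z$. Then
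$$Q^{-1/2}\hat X=\zeta(aXe+W),\qquad a^2=\frac{\rho}{\Delta_0},\qquad \mathbb E[\zeta\zeta^\top]=\mathbb I,\qquad\mathbb E[X\zeta]=\sqrt\rho\,e,\tag{6}$$
for a unit vector $e$. The map $\zeta$ is odd if $\eta$ is.

For $0\preceq C\preceq\mathbb I$, split $W=W_1+W_2$ into independent Gaussians with covariances $C$ and $\mathbb I-C$. Let $\Psi(C)$ be the second-moment matrix of $\mathbb E[\zeta\mid X,W_1]$. By the conditional Jensen inequality, $\Psi$ preserves the order $\preceq$.

**Lemma 1.** *If a run converges to a fixed point and $\Psi(C)\preceq C$, then $C=\mathbb I$.*

*Proof.* Let $\mathcal G_t$ be generated by $X,U,Z_0,\dots,Z_{t-1}$. Let $C_t$ be the covariance of $\mathbb E[W\mid\mathcal G_t]$, so that $C_0=0$. This conditional expectation is the projection of $W$ on the span of the coordinates of $Z_0,\dots,Z_{t-1}$, and the remainder is independent of $\mathcal G_t$. Hence $\mathbb E[\zeta\mid\mathcal G_t]$ has second-moment matrix $\Psi(C_t)$.

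The map that sends each coordinate of $\hat X_j$ to the same coordinate of $Z_j$ is an $L^2$ isometry, and it sends $\zeta$ to $W$. So $C_{t+1}$ is also the second-moment matrix of the projection of $\zeta$ on the span of the coordinates of $\hat X_0,\dots,\hat X_t$. These variables are $\mathcal G_t$-measurable, so $C_{t+1}\preceq\Psi(C_t)$.

By induction, $C_t\preceq C$ for all $t$. Since $Z_t\to Z$, we have $C_t\to\mathbb I$. ∎

If $\eta$ is odd and $a=0$, then $\Psi(0)=0$. Hence a convergent run with an odd denoiser has $a>0$.

Now take the planted SK model, $r=1$ and $\eta$ odd. Consider any solution of the fixed-point equations for $(M,Q)$ with $Q>0$, and define $a$ and $\zeta$ as in (6). Let $f(z)$ be any positive multiple of $\zeta(a+z)$, and let $c_n$ be its coefficients in the orthonormal Hermite basis. Oddness removes the sign of $X$, and we get
$$\rho=a^2\Delta_0=\frac{c_0^2}{\sum c_n^2},\qquad\Psi(u)=\frac{\sum c_n^2u^n}{\sum c_n^2},\qquad\lambda_{\rm I}:=1-\frac{\sum nc_n^2}{\sum c_n^2}.\tag{7}$$
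When it is finite, $\lambda_{\rm I}=1-\mathbb Ef'(W)^2/\mathbb Ef(W)^2$. This is the stability eigenvalue of [1].

**Lemma 2.** *In this setting, convergence of a run to the fixed point implies $\lambda_{\rm I}\ge0$, that is,*
$$\sum_{n\ge2}(n-1)c_n^2\le c_0^2.\tag{8}$$
*Conversely, suppose that $\hat X_{t+1}=\eta(H_t)$ with $\eta$ Lipschitz, that $(M_t,Q_t)\to(M,Q)$, and that $\lambda_{\rm I}>0$. Then the run converges.*

*Proof.* If $\lambda_{\rm I}<0$, then $\Psi(u)<u$ for some $u<1$, contrary to Lemma 1.

The converse is the argument of [13]. The correlation coefficients $u_{j,t}$ of $Z_j$ and $Z_t$ obey $u_{j+1,t+1}=\Psi(u_{j,t})+o(1)$. The function $\Psi$ fixes $1$ and is $(1-\lambda_{\rm I})$-Lipschitz on $[-1,1]$. Therefore $u_{j,t}\to1$, and $\hat X_t$ is a Cauchy sequence. ∎

## III. CONVERGENCE FORCES AN OVERLAP WITH THE SIGNAL

### A. Close to the threshold

**Theorem 1.** *There is a constant $K_B$, depending only on $B$, with the following property. For every rank $r$, every run that converges to a fixed point of an odd map satisfies*
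$$\rho\ge\Big(\frac23-K_B\sqrt{1-\Delta_0}\Big)(1-\Delta_0).$$

The mechanism is easiest to see in (7). Near the threshold $f$ is almost linear, and its constant term has relative weight $a^2$. By oddness, its nonlinear part essentially starts at degree three. If this part has weight $w$, the fixed-point equation gives $1-\Delta_0\approx a^2+w$, while (8) gives $2w\lesssim a^2$. The proof makes this uniform over denoisers, signals and ranks.

**Lemma 3.** *Let $g$ be an odd real function on a Euclidean space, $e$ a unit vector and $|t|\le1$. Suppose that $f(z)=g(te+z)$ is square integrable for the Gaussian measure. Decompose it by Hermite degree as $f=f_0+L\cdot z+f_2+f_{\ge3}$, and put $R=\|f_{\ge3}\|$ and $\ell_0=\mathbb E[(e\cdot W)g(W)]$. Then, for an absolute constant $K$,*
$$\|f_2\|\le K|t|R,\qquad|e\cdot L-\ell_0|\le Kt^2R,\qquad|f_0-t\ell_0|\le K|t|^3R.$$

*Proof.* The function $S(y)=\mathbb Eg(y+W)$ is odd and entire. Its $n$-th derivative tensor at $te$ has Euclidean norm $\sqrt{n!}\,\|f_n\|$. For $j=0,1,2$, expand $D^jS(0)$ in a Taylor series around $te$. The terms with $n\ge3$ contribute at most
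$$R\sum_{n\ge3}\frac{\sqrt{n!}}{(n-j)!}|t|^{n-j}\le K|t|^{3-j}R.$$
The three bounds follow in turn from $D^2S(0)=0$, $e\cdot\nabla S(0)=\ell_0$ and $S(0)=0$. ∎

*Proof of Theorem 1.* Put $\varepsilon=1/\Delta_0-1$, so that $\rho/(1-\Delta_0)=a^2/\varepsilon$. We may assume $0<a^2\le\varepsilon$. By enlarging $K_B$, we may also assume that $\varepsilon$ is small in terms of $B$. The constants below depend only on $B$.

Fix a vector $v$. For each value of $X$, apply Lemma 3 to $g=v\cdot\zeta$ and $t=aX$. The number $\ell_0$ does not depend on $X$. Let $\bar R^2=\mathbb ER^2$ and $\ell=\mathbb E[Xf_0]/a$. The third bound of the lemma gives $\ell=\ell_0+O(a^2\bar R)$. Therefore
$$\mathbb Ef_0^2\le a^2(|\ell|+K_1a^2\bar R)^2,\quad\ \mathbb E(e\cdot L)^2\le(|\ell|+K_1a^2\bar R)^2,\quad\ \mathbb E\|f_2\|^2\le K_1a^2\bar R^2.\tag{9}$$
By (6),
$$|v|^2=\mathbb Ef_0^2+\mathbb E|L|^2+\mathbb E\|f_2\|^2+\bar R^2,\qquad(v\cdot e)^2=(1+\varepsilon)\ell^2.$$

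We test Lemma 1 with
$$C=\mathbb I-a(\mathbb I-p\,ee^\top),\qquad0\le p<2/3.$$
In an eigenbasis of $C$, conditioning on $W_1$ multiplies the squared norm of a Hermite monomial of degree $n$ by a product of $n$ eigenvalues of $C$. Since $\|C\|=1-a(1-p)$,
$$v^\top(\mathbb I-\Psi(C))v\ge\mathbb E[L^\top(\mathbb I-C)L]+(1-\|C\|^3)\bar R^2\ge a\big[\mathbb E|L|^2-p\,\mathbb E(e\cdot L)^2+(3-3p-3a)\bar R^2\big].$$
Subtracting $v^\top(\mathbb I-C)v=a(|v|^2-p(v\cdot e)^2)$ gives
$$\frac1a\,v^\top(C-\Psi(C))v\ge p(1+\varepsilon)\ell^2-\mathbb Ef_0^2-p\,\mathbb E(e\cdot L)^2-\mathbb E\|f_2\|^2+(2-3p-3a)\bar R^2.$$
Insert (9) and use $(|\ell|+K_1a^2\bar R)^2\le(1+a^3)\ell^2+2K_1^2a\bar R^2$. The right-hand side is then at least
$$(p\varepsilon-a^2-2a^3)\,\ell^2+(2-3p-K_2a)\,\bar R^2.$$

Choose $p=(2-K_2a)/3$. If $p\varepsilon\ge a^2+2a^3$, then $\Psi(C)\preceq C$, which Lemma 1 forbids. Hence
$$\frac{a^2}{\varepsilon}>\frac{p}{1+2a}\ge\frac23-K_3\sqrt\varepsilon.$$
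Since $\varepsilon\le2(1-\Delta_0)$, this proves the theorem. ∎

### B. At every noise level

Let $G(b)=\mathbb P(W>b)$, and let $\varphi$ be the Gaussian density. Let $\nu(b)$ be the lowest Dirichlet eigenvalue of $-\partial_z^2+z\partial_z$ on $(b,\infty)$, with Gaussian weight. It increases with $b$. The eigenfunctions $z$ and $z^2-1$ give $\nu(0)=1$ and $\nu(1)=2$. Define
$$\kappa(b)=G(b)\frac{\nu(b)}{1+\nu(b)},\qquad\kappa_\star=\max_{b\le0}\kappa(b).$$
The next lemma is proved in the Appendix.

**Lemma 4.** *The maximum is attained at some $b_\star\in(-1.2,0)$, and $1/4\le\kappa_\star<0.277$. There is a nonzero, nonnegative, nondecreasing and locally Lipschitz function $f_\star$ with $\mathbb Ef_\star'^2=\mathbb Ef_\star^2<\infty$ and $(\mathbb Ef_\star)^2=\kappa_\star\,\mathbb Ef_\star^2$.*

**Theorem 2.** *In the planted SK model with $r=1$, every run that converges to a fixed point of an odd nondecreasing map satisfies*
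$$\kappa_\star(1-\Delta_0)\le\rho\le m_*.$$
*If moreover $M=Q$, then $\mathrm{MSE}\le1-\kappa_\star(1-\Delta_0)$.*

*Proof.* The upper bound is standard: the Cauchy–Schwarz inequality gives $\rho\le\mathcal F(\rho/\Delta_0)$. The last claim follows from (5). Since $a^2=\rho/\Delta_0$, the lower bound is equivalent to
$$\frac1\rho\le\frac1{a^2}+\frac1{\kappa_\star}.\tag{10}$$
By Lemma 2 we have (8), which is the same as $\mathbb Ef'^2\le\mathbb Ef^2$. Note that $1/\kappa_\star>3.6$.

*Step 1: the case $a\le1$.* The function $S(t)=\sum_nc_n(t-a)^n/\sqrt{n!}$ is a multiple of $\mathbb E\zeta(t+W)$, so it is odd. The identity $S(0)-a^2S''(0)/6=0$ reads
$$ac_1-c_0=\sum_{n\ge2}\Big(1-\frac{n(n-1)}6\Big)\frac{(-a)^n}{\sqrt{n!}}\,c_n.$$
We have
$$\sum_{n\ge2}\frac{(1-n(n-1)/6)^2}{(n-1)\,n!}=0.253\ldots<0.6^2.$$
The Cauchy–Schwarz inequality and (8) therefore give $a|c_1|\le(1+0.6a^2)|c_0|$. Using (8) again,
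$$\frac1\rho\le2+\frac{c_1^2}{c_0^2}\le\frac1{a^2}+3.56.$$

*Step 2: splitting the line.* From now on $a\ge1$. Take $-a\le b\le0$ and put
$$\mu=1+\nu(b)\le2,\qquad I_1=\mathbb E[f;W>b],\qquad I_2=\mathbb E[f;-a<W<b].$$
We bound $\mathbb Ef^2$ on three intervals.

- On $(b,\infty)$, differentiation maps nonconstant Neumann eigenfunctions to Dirichlet eigenfunctions and lowers the eigenvalue by one. So the Neumann gap is $\mu$, and $\mathbb E[f^2;W>b]\le\mathbb E[f'^2;W>b]/\mu+I_1^2/G(b)$.
- On $(-a,b)$, monotonicity gives $0\le f\le I_1/G(b)$. The contribution is at most $I_1I_2/G(b)$.
- On $(-\infty,-a)$, we use $f(-a)=0$ and $\nu(a)\ge2\ge\mu$. The contribution is at most $\mathbb E[f'^2;W<-a]/\mu$.

Adding these bounds and using $\mathbb Ef'^2\le\mathbb Ef^2$, we get
$$\kappa(b)\,\mathbb Ef^2\le I_1^2+I_1I_2\le(I_1+I_2/2)^2.\tag{11}$$

*Step 3: comparison with the mean.* We claim that
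$$I_1+\frac{I_2}2-\mathbb Ef\le d\Big(I_1+\frac{I_2}2\Big),\qquad d=d(a,b)=\frac{\max\{G(2a+b),\ \tfrac12(3G(a)-G(-b))\}}{G(b)}.\tag{12}$$
Both sides are linear in $\zeta$, and $\zeta$ is a positive mixture of the steps $\mathrm{sign}(y)\mathbf 1_{|y|>\tau}$ with $\tau\ge0$. It suffices to check these steps, for which $\mathbb Ef=G(\tau-a)-G(\tau+a)$.

If $\tau\ge a+b$, then $I_1=G(\tau-a)$ and $I_2=0$. The ratio $G(\tau+a)/G(\tau-a)$ decreases in $\tau$, because $G$ is log-concave. This gives (12).

If $\tau\le a+b$, then $I_1=G(b)$, and the left-hand side is $G(\tau+a)-\frac12(G(\tau-a)-G(b))$. Its derivative in $\tau$ is $\varphi(\tau-a)(\frac12-e^{-2a\tau})$, which can only change sign from negative to positive. The maximum is thus at $\tau=0$ or $\tau=a+b$, and it equals $d\,G(b)$. This proves (12).

Combining (11) and (12), we obtain $\rho\ge(1-d)^2\kappa(b)$ whenever $d<1$.

*Step 4: the choice of $b$.* We use the following values, rounded to five decimals.

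| $x$ | 1 | 1.2 | 1.5 | 1.8 | 2 | 3 |
|---|---|---|---|---|---|---|
| $G(x)$ | 0.15866 | 0.11507 | 0.06681 | 0.03593 | 0.02275 | 0.00135 |

For $1\le a\le1.5$, take $b=0$. Then $d=2G(2a)$ and $1/\rho\le4(1-2G(2a))^{-2}$. This bound is convex in $a$. It is below $4.391$ at $a=1$ and below $4.022$ at $a=1.5$. The tangent to the convex function $3.6+a^{-2}$ at $a=1.4$ exceeds $4.401$ and $4.037$ at these two points. This proves (10) on the interval.

For $a\ge1.5$, take $b=b_\star$. Both terms in $d(a,b)$ decrease with $b$, so $d\le d(a,-1.2)$. The inequality $\varphi(x)>xG(x)$ shows that $a^2d(a,-1.2)$ decreases for $a\ge1.5$, and its value at $1.5$ is below $0.109$. Thus $d\le0.109/a^2<0.05$, which implies $(1-d)^{-2}\le1+2.2d$. Since $\kappa_\star\ge1/4$,
$$\frac1\rho\le\frac1{\kappa_\star}+8.8\,d\le\frac1{\kappa_\star}+\frac1{a^2}.\qquad∎$$

## IV. BEHAVIOUR OF THE WORST FIXED POINTS

### A. The restored Nishimori condition

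We now show that neither constant can be improved, even for plain AMP with $M=Q$.

**Theorem 3.** *Consider the planted SK model. In each case below there are a symmetric compactly supported prior $P_X$ and a variance $\Delta>0$, depending on $\Delta_0$, for which the AMP state evolution has a fixed point with $M=Q>0$ and the stated properties.*

*(a) Fix $\theta\in(0,1)$ with $\theta\ne2/3$, and let $\Delta_0$ be close enough to $1$. The prior has two atoms, the fixed point is attracting, and $M/m_*\to\theta$ as $\Delta_0\uparrow1$. If $\theta>2/3$, AMP converges point-wise from every initial condition in the basin of attraction. If $\theta<2/3$, no run converges to this fixed point.*

*(b) Along a sequence $\Delta_0\to0$, we have $\lambda_{\rm I}>0$ and $M\to\kappa_\star$. AMP converges point-wise when $(M,Q,\Sigma)$ start at their fixed-point values.*

*(c) Along a sequence $\Delta_0\to0$, the MSE tends to $1$, while the Bayes-optimal MSE tends to $0$.*

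In (b) and (c) we do not claim that the fixed point attracts nearby orbits of the state evolution. The proof uses two lemmas.

**Lemma 5.** *Let $\chi$ be odd, with its first four derivatives bounded by $K$, with $\chi'(0)\ge1/K$ and with $\chi'''(0)\le-1/K$. Put $f(z)=\chi(\sigma(a+z))$, and define $\Delta_0$ and $\lambda_{\rm I}$ by (7). As $a,\sigma\downarrow0$, uniformly in $\chi$ for fixed $K$,*
$$\frac1{\Delta_0}-1=a^2+w+o(a^2+w),\qquad\lambda_{\rm I}=a^2-2w+o(a^2+w),\qquad w=\frac{\chi'''(0)^2}{6\chi'(0)^2}\,\sigma^4.$$

*Proof.* Let $S(t)=\mathbb E\chi(\sigma(t+W))$, so that $c_n=S^{(n)}(a)/\sqrt{n!}$. Then $c_1\sim\sigma\chi'(0)$ and $c_3^2/c_1^2\sim w\asymp\sigma^4$.

Since $S$ is odd, $|S''(t)|\le K\sigma^3|t|$. This gives $c_2=O(a\sigma^3)$ and
$$c_0-ac_1=-\int_0^atS''(t)\,dt=O(a^3\sigma^3).$$
Finally, $\sum_{n\ge4}nc_n^2\le\mathbb E(f^{(4)})^2=O(\sigma^8)$. Substitute these estimates in $1/\Delta_0=(ac_1/c_0)^2\sum c_n^2/c_1^2$ and in the formula for $\lambda_{\rm I}$. ∎

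The second lemma shows that every monotone profile can be approximated by the fixed point of some mismatched model with $M=Q$.

**Lemma 6.** *Let $a>0$, and let $\zeta\ne0$ be odd, nondecreasing, bounded and Lipschitz. Let $\rho$ and $\lambda$ be the squared overlap and the eigenvalue that (7) assigns to $f=\zeta(a+\cdot)$. For every $\delta>0$ there are $\Delta_0$, $\Delta$ and a symmetric compactly supported $P_X$ with an AMP fixed point such that*
$$M=Q=a^2\Delta_0>0,\qquad|M-\rho|<\delta,\qquad\lambda_{\rm I}>\lambda-\delta.$$

*Proof.* After convolution with a narrow Gaussian, we may assume that $\zeta$ is smooth and that $\zeta'$ is positive and bounded. On the range of $\zeta$, put $\Lambda(x)=\int_0^x\zeta^{-1}$. Let $\langle\cdot\rangle$ denote the average with weight $e^{n(xy-\Lambda(x))}dx$ on this range, and let $\zeta_n(y)=\langle x\rangle$.

As $n\to\infty$ the weight concentrates at $\zeta(y)$, so $\zeta_n\to\zeta$. The Brascamp–Lieb inequality [22] states that a density proportional to $e^{-V}$ with $V''>0$ has variance at most $\langle1/V''\rangle$. Hence
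$$0\le\zeta_n'(y)=n\,\mathrm{Var}(x)\le\langle\zeta'(\zeta^{-1}(x))\rangle\longrightarrow\zeta'(y).$$
All these functions are uniformly bounded. So the values that (7) assigns to $\zeta_n$ satisfy $\rho_n\to\rho$ and $\liminf\lambda_n\ge\lambda$.

Fix a large $n$ and set
$$\alpha=\frac{\mathbb E\zeta_n(a+W)}{\mathbb E\zeta_n(a+W)^2},\qquad M=Q=\rho_n,\qquad\Delta_0=\frac{\rho_n}{a^2},\qquad\Delta=\frac{\alpha\rho_n}{an}.$$
Then $T=H/\Delta=ny/\alpha$, where $y=aX+W$. Let $\pi(dx)\propto e^{-n\Lambda(x/\alpha)}dx$. The measure $\pi$ tilted by $e^{Tx}$ has mean $\alpha\zeta_n(y)$, and this estimator reproduces $M$ and $Q$.

Let $\Sigma$ be the expected variance of the tilted measure, and define $A$ by (3). The prior $P_X\propto e^{Ax^2/2}\pi$ makes $(M,Q,\Sigma)$ a fixed point. ∎

*Proof of Theorem 3.* (a) Take $\chi=\tanh$ and $a=k\sigma^2$, with $k^2=\frac23\theta/(1-\theta)$. Define $f$, $\rho$ and $\Delta_0$ as in Lemma 5. Put $\alpha=\mathbb Ef/\mathbb Ef^2$ and $\Delta=\alpha\rho/(a\sigma)$, and let $P_X$ be uniform on $\pm\alpha$. The denoiser is $\alpha\tanh(\alpha T)$, which does not involve $A$, and $M=Q=\rho$ is a fixed point.

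Here $w=\frac23\sigma^4$, so Lemma 5 gives
$$\frac1{\Delta_0}-1\sim\Big(k^2+\frac23\Big)\sigma^4,\qquad\frac{\rho}{1-\Delta_0}\to\frac{k^2}{k^2+2/3}=\theta,\qquad\lambda_{\rm I}\sim\Big(k^2-\frac43\Big)\sigma^4.$$
By continuity in $\sigma$, every $\Delta_0$ close to $1$ is obtained. By (1), $M/m_*\to\theta$. The sign of $\lambda_{\rm I}$ is that of $\theta-2/3$, so Lemma 2 gives the claims about convergence.

It remains to check attraction. In the variables $(\log M,\log\sqrt Q)$, the Jacobian of the state evolution is
$$J=\begin{pmatrix}a\,\mathbb Ef'/\mathbb Ef&\mathbb E[Wf']/\mathbb Ef\\[2pt] a\,\mathbb E[ff']/\mathbb Ef^2&\mathbb E[Wff']/\mathbb Ef^2\end{pmatrix}=\begin{pmatrix}1+O(a^2\sigma^2)&-2\sigma^2(1+o(1))\\[2pt] a^2(1+o(1))&1-2\sigma^2(1+o(1))\end{pmatrix}.$$
The trace of $\mathbb I-J$ is asymptotic to $2\sigma^2$, and its determinant to $2k^2\sigma^6$. So both eigenvalues of $J$ lie in $(0,1)$ for small $\sigma$.

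(b) Let $f(z)=f_\star(\min(z,z_0))+\delta$, with $\delta>0$ small and then $z_0$ large. This function is positive, nondecreasing, bounded and Lipschitz. It satisfies $\mathbb Ef'^2<\mathbb Ef^2$, and $(\mathbb Ef)^2/\mathbb Ef^2$ is as close to $\kappa_\star$ as we wish. Put
$$\zeta(y)=\mathrm{sign}(y)\min(|y|,1)\,f(|y|-a).$$
Then $\zeta(a+z)=f(z)$ for $z\ge1-a$, and $\zeta$ and $\zeta'$ are bounded uniformly in $a$. Apply Lemma 6 and let $a\to\infty$, so that $\Delta_0=M/a^2\to0$.

Start AMP from $\hat X_0=MX+\sqrt{Q-M^2}\,W'$, where $W'$ is an independent standard Gaussian, and from the fixed-point value of $\Sigma$. The order parameters then stay constant, and Lemma 2 gives convergence.

(c) Take $a=1$ and $\zeta(y)=\mathrm{sign}(y)\min((|y|-y_0)_+,1)$. By the Cauchy–Schwarz inequality, $\rho\le\mathbb P(|1+W|>y_0)$, which tends to $0$ as $y_0\to\infty$. Lemma 6 gives fixed points with $M=Q=\Delta_0\to0$. Their MSE is $1-\Delta_0$, while $1-m_*\le\Delta_0$ by (1). ∎

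### B. The overlap as a function of the Parisi parameters

We return to the main example of [1], in which the true and the assumed priors are both uniform on $\pm1$. Iterating (4) amounts to solving the Parisi equation
$$\partial_\tau\Phi=\tfrac12\big(\Phi''+s(\tau)\Phi'^2\big),\qquad\Phi(0,T)=\log\cosh T.$$
A step function $s(\cdot)$ corresponds to finitely many steps of RSB, and a general one to full RSB. The denoiser is $\chi=\Phi'(\tau,\cdot)$, where the total variance $\tau$ is at most $\Delta_0/\Delta^2$. Of the fixed-point equations we need only
$$M=\mathbb E\chi(T),\qquad Q=\mathbb E\chi(T)^2,\qquad T=\frac{M+\sqrt{\Delta_0Q}\,W}{\Delta}.\tag{13}$$

**Theorem 4.** *Fix $\Delta>0$. As $\Delta_0\uparrow1$, the solutions of (13) with $M>0$ and $\lambda_{\rm I}\ge0$ satisfy $Q\to0$ and*
$$\frac{M^2}{Q}=\frac23(1-\Delta_0)+\frac13\lambda_{\rm I}+o(1-\Delta_0),$$
*uniformly over $\tau\le\Delta^{-2}$ and over measurable $s(\cdot)$ with values in $[0,1]$.*

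*Proof.* We use standard regularity estimates, collected in [20, Lemma 3.1]. They state that $0<\Phi''\le1-\Phi'^2$. On bounded time intervals, they also state that each spatial derivative of $\Phi$ is bounded uniformly in $s(\cdot)$ and depends continuously on $s(\cdot)\in L^1$. In particular, $0\le\Phi'\le\tanh T$ for $T\ge0$.

We need a quantitative form of the known inequality $\Phi'''\le0$ on $T\ge0$ [19, 20]. The function $v=-\Phi'''$ vanishes at $T=0$ and solves
$$\partial_\tau v=\tfrac12v''+s\Phi'v'+3s\Phi''v,\qquad v(0,\cdot)=2g,\qquad g=\tanh\cdot\,\mathrm{sech}^2.$$
On $T\ge0$ we have $g''\ge-8g$ and $|\Phi'g'|\le2g$. So $2e^{-6\tau}g$ is a subsolution. The comparison principle gives $v\ge2e^{-6\tau}g$, first for step functions $s(\cdot)$ and then in general by continuity. Hence $\chi'''(0)\le-2e^{-6\tau}$ and $\chi'(0)\ge\int_0^\infty v\ge e^{-6\tau}$. Thus $\chi$ satisfies the hypotheses of Lemma 5, with $K$ depending only on $\Delta$.

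Here $f(z)=\chi(\sigma(a+z))$ with $\sigma=\sqrt{\Delta_0Q}/\Delta$. As in Theorem 2, $\rho\le m_*\to0$, so $a\to0$ and $c_0\to0$. By (8), $f-c_1z\to0$ in $L^2$. Since $|f|\le1$, this forces $c_1\to0$. Therefore $Q=\mathbb Ef^2\to0$ and $\sigma\to0$.

Lemma 5 now applies, and eliminating $w$ between its two expansions gives the result. ∎

The eigenvalue $\lambda_{\rm I}=1-(\Delta_0/\Delta^2)\,\mathbb E\chi'(T)^2$ can be measured without knowing the signal. In this regime and to leading order, the Parisi parameters with the largest squared overlap are those with the largest $\lambda_{\rm I}$. Thermodynamic equilibrium makes the opposite choice, as we now show.

Fix $\Delta<1$, take $\Delta^2<\Delta_0<1$, and put $\beta=\sqrt{\Delta_0}/\Delta$. We use three known results.

1. Up to a constant, the free energy of the mismatched posterior is $\max_M\{F_{\rm SK}(\beta,M/\Delta)-M^2/(2\Delta)\}$. Here $F_{\rm SK}(\beta,h)$ is the Parisi free energy in a field $h$ [18].
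2. This maximum is attained at some $M>0$ [19, Theorem 1.1].
3. For $h>0$ the Parisi measure $\pi$ has support $[q_-,q_+]\subset(0,1)$. Put $s(\tau)=\pi([0,1-\tau/\beta^2])$ and $\chi=\Phi'(\beta^2(1-q_-),\cdot)$. There is a $C^1$ function $\Gamma$ with $\Gamma(q)=q$ and $\Gamma'(q)\le1$ on the support, and with
$$\Gamma(q_-)=\mathbb E\chi(h+\beta\sqrt{q_-}\,W)^2,\qquad\Gamma'(q_-)=\beta^2\,\mathbb E\chi'(h+\beta\sqrt{q_-}\,W)^2$$
[20, Theorem 1.1 and Lemmas 2.1, 2.2].

The *equilibrium solution* consists of a positive maximizer $M$, together with $Q=q_-$ and this denoiser at $h=M/\Delta$.

**Corollary 5.** *For every fixed $\Delta\in(0,1)$, the equilibrium solution satisfies $(M^2/Q)/m_*\to2/3$ as $\Delta_0\uparrow1$.*

*Proof.* The function $F_{\rm SK}$ is convex in $h$, and the Parisi functional at fixed $\pi$ touches it from above. Hence $\partial_hF_{\rm SK}=\Phi'(\beta^2,h)$. Since $\pi$ has no mass below $q_-$, this equals $\mathbb E\chi(h+\beta\sqrt{q_-}\,W)$, which is less than $1$. The maximizer is therefore interior. Stationarity in $M$ and item 3 give (13), with $\lambda_{\rm I}=1-\Gamma'(q_-)\ge0$. So Theorem 4 applies.

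Suppose that $q_-=q_+$ along a sequence $\Delta_0\uparrow1$. Then $\chi=\tanh$, and $Q\to0$ gives $\lambda_{\rm I}\to1-\Delta^{-2}<0$, a contradiction. So for $\Delta_0$ close to $1$ the support is a nondegenerate interval. On it $\Gamma'=1$, which gives $\lambda_{\rm I}=0$. The claim follows from Theorem 4 and (1). ∎

The corollary concerns the ASP estimate $\chi(T)$, whose self-overlap is $q_-$. It is not a statement about the exact mean of the mismatched posterior.

## V. CONCLUSIONS AND OPEN QUESTIONS

When the assumed prior is free, the condition $M=Q$ fixes the scale of the estimator and gives no guarantee on its direction. Point-wise convergence supplies such a guarantee. In the planted SK model with a symmetric assumed prior, the two conditions together secure two thirds of the Bayes-optimal reduction of the error as $\Delta_0\to1$, and a fraction $\kappa_\star$ of it as $\Delta_0\to0$. Neither fraction can be increased. With the Ising prior at fixed $\Delta<1$, passing to the exact equilibrium solution gives, near the threshold, the smallest squared overlap that stability allows.

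Several questions remain. We have not determined the exact worst case at intermediate noise levels. The examples that approach $\kappa_\star$ are not shown to attract the state evolution, and requiring attraction may improve the constant at low noise. It would also be interesting to treat other symmetry groups, and to prove an analogue of Theorem 1 for belief propagation on sparse graphs, where the test of [12] is used.

## APPENDIX: THE CONSTANT $\kappa_\star$

We prove Lemma 4. Since $\nu(0)=1$, we have $\kappa(0)=1/4$.

*Location of the maximum.* At $b=-1.2$, use the test function $1-e^{-(z-b)}$ and the formula $\mathbb E[e^{-k(W-b)};W>b]=e^{kb+k^2/2}G(b+k)$. They give
$$\nu(-1.2)\le\frac{e^{-0.4}G(0.8)}{G(-1.2)-2e^{-0.7}G(-0.2)+e^{-0.4}G(0.8)}=0.314\ldots<\frac13.$$
Hence $\kappa(b)<1/4$ for all $b\le-1.2$.

*The extremal function.* Let $\psi>0$ be the Dirichlet ground state on $(b,\infty)$, and put $\mu=1+\nu(b)$. Set $f_b(z)=\int_b^z\psi$ for $z>b$, and $f_b=0$ otherwise. On $(b,\infty)$,
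$$f_b''-zf_b'+\mu f_b=\psi'(b).$$
Integrating against $1$ and against $f_b$ with the Gaussian weight gives
$$\mu\,\mathbb Ef_b=\psi'(b)G(b),\qquad\mathbb Ef_b'^2=\mu\Big(\mathbb Ef_b^2-\frac{(\mathbb Ef_b)^2}{G(b)}\Big).\tag{14}$$
Hadamard's formula for a simple Dirichlet eigenvalue reads $\nu'(b)=\psi'(b)^2\varphi(b)/\mathbb Ef_b'^2$. Together with (14), it gives
$$\kappa'(b)=-\varphi(b)\frac{\nu(b)}{\mu}+G(b)\frac{\nu'(b)}{\mu^2}=\varphi(b)\Big(\frac{\mathbb Ef_b^2}{\mathbb Ef_b'^2}-1\Big).$$
At $b=0$ we have $f_0\propto z_+^2$, and the bracket equals $-1/4$. So the maximum is attained at an interior point $b_\star\in(-1.2,0)$, where the bracket vanishes. By (14), the function $f_\star=f_{b_\star}$ satisfies $(\mathbb Ef_\star)^2=\kappa_\star\,\mathbb Ef_\star^2$.

*The upper bound.* Step 2 in the proof of Theorem 2 does not use Lemma 4. With $a=\infty$ it applies to every nonnegative nondecreasing $f$ with $\mathbb Ef'^2\le\mathbb Ef^2$, and it gives $\kappa_\star\,\mathbb Ef^2\le(\mathbb Ef)^2$. Take $f=(z+t)_+^2$ with $t=0.55$. Then
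$$\mathbb Ef=(1+t^2)G(-t)+t\varphi(t)=1.1118\ldots,\qquad\mathbb Ef^2=(t^4+6t^2+3)G(-t)+(t^3+5t)\varphi(t)=4.478\ldots$$
Since $\mathbb Ef'^2=4\,\mathbb Ef<\mathbb Ef^2$, we conclude that $\kappa_\star\le(\mathbb Ef)^2/\mathbb Ef^2<0.277$. ∎
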